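# Limits of operator design for bargaining in robust coalitional games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the distributed bargaining protocol of Raja and Grammatico, in which each of $N$ agents may replace the projection onto its bounding set by a paracontraction. On each game, we compare the worst-case numbers of rounds needed to halve the Euclidean distance to a consensus in the robust core. Fix the smallest communication weight and the period within which links and values recur. For symmetric time-varying weights, no choice of operators beats projection by more than a factor $O(N)$, or by more than a constant factor if the coalitional values are certain. A game with two alternating convex value functions attains the order $N$ on every fixed connected network. On a fixed symmetric network, over-projection with the upper coalitional values is within a factor $1.04$ of the best operators on every game, up to an additive constant. For nonsymmetric weights, we prove the weaker bound $O(N^2)$.

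## I. Introduction

Agents who cooperate under uncertainty need a payoff that no coalition can contest, whichever coalitional values are realized. Such payoffs form the robust core. In [2], Nedić and Bauso reach this set by distributed bargaining: each agent averages the proposals of its neighbors and projects the result onto its bounding set, as in projected consensus [4]. In [1], Raja and Grammatico build on the theory of paracontractions [5] and allow any paracontraction whose fixed points form the bounding set. One purpose of this freedom is speed, and the simulations in [1], [3] favor over-projection. Neither work quantifies the possible gain.

The effect of relaxation is well understood for linear problems, starting with successive over-relaxation [6]. For two subspaces at Friedrichs angle $\theta$, the authors in [7], [8] optimize the relaxation parameters, and [8] improves the rate from $\cos^2\theta$ to $(1-\sin\theta)/(1+\sin\theta)$. This gain is unbounded as $\theta\to0$. In distributed problems, acceleration has been obtained by changing the iteration, with momentum in [9] and a dual Chebyshev method in [10]. Lower bounds on particular hard instances are given in [11] for local averaging and in [12] for alternating projections on base polytopes. In this paper, we bound the gain of *all* operators, including nonlinear and history-dependent ones, on *each* game.

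*Motivational example*: Consider $N$ prosumers along a feeder. Depending on the weather, trade is possible either within the pairs $\{1,2\},\{3,4\},\dots$ or within the pairs $\{2,3\},\{4,5\},\dots$. Each pair earns two units, and an unpaired prosumer earns one unit from the grid. If the two scenarios alternate during the negotiation, projection needs order $N^2$ rounds to halve the error, whereas suitable paracontractions need order $N$. We show that, for symmetric weights, no game admits a gain of larger order.

*Contribution*: We measure speed by the worst-case halving time, and treat the smallest weight $\gamma$ and the recurrence period $Q$ as constants.

- On a fixed symmetric network, we show that over-projection with the upper coalitional values is optimal within a factor $1.04$ and an additive constant (Section III).
- On time-varying symmetric networks, we bound the gain over projection by $O(N)$, and by $O(1)$ for certain values. Without symmetry, we obtain $O(N^2)$ (Section IV).
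- We prove that the motivational example has gain $\Omega(N)$ on every fixed connected network (Section V).

*Notation*: All norms are Euclidean. We write $\mathcal I=\{1,\dots,N\}$ and $x(S)=\sum_{j\in S}x_j$, and $\mathbf 1_S$ is the indicator vector of $S$, with $\mathbf 1=\mathbf 1_{\mathcal I}$. Bold letters denote stacked vectors $\boldsymbol x=\mathrm{col}(\boldsymbol x_1,\dots,\boldsymbol x_N)\in\mathbb R^{N^2}$. For an $N\times N$ matrix $W$, we write $W\boldsymbol x$ for $(W\otimes I_N)\boldsymbol x$. The consensus set is $\mathcal A=\{\boldsymbol x\mid \boldsymbol x_1=\dots=\boldsymbol x_N\}$.

*Operator-theoretic definitions*: A continuous map $M$ is a paracontraction if $\|M(x)-y\|<\|x-y\|$ whenever $y$ is a fixed point and $x$ is not. For a closed convex set $Y$ and $\beta\in[0,1)$, the $\beta$-over-projection onto $Y$ is $(1+\beta)\mathrm{proj}_Y-\beta\,\mathrm{Id}$. It is nonexpansive [14, Ch. 4], and it is the operator in the bargaining simulations of [1].

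## II. Background on Coalitional Bargaining

We first recall the game and then formalize the speed of a protocol.

**Definition 1 (Robust game [1], [2]).** A robust coalitional game is a finite family $\mathcal V$ of value functions $v:2^{\mathcal I}\to\mathbb R$ with $v(\varnothing)=0$ and a common value $v(\mathcal I)$. The bounding sets of agent $i$ are
$$\mathcal X_i(v)=\{x\in\mathbb R^N\mid x(\mathcal I)=v(\mathcal I),\ x(S)\ge v(S)\ \ \forall S\ni i\}.$$
Their intersection $\bar{\mathcal X}_i=\bigcap_{v\in\mathcal V}\mathcal X_i(v)$ is the bounding set for the upper values $\max_v v(S)$. The robust core is $\mathcal C_0=\bigcap_i\bar{\mathcal X}_i$. □

**Assumption 1.** The robust core is nonempty. □

We set $\bar{\mathcal X}=\prod_i\bar{\mathcal X}_i$ and $d(\boldsymbol x)=\mathrm{dist}(\boldsymbol x,\mathcal A\cap\mathcal C_0^N)$. The latter is the error reported in [1].

**Definition 2 (Instance).** A *sweep* is a list of $Q$ rounds, each specifying a matrix $W^k$ and a function $v_i^k\in\mathcal V$ for every agent, such that:

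1. each $W^k$ is doubly stochastic with positive diagonal, and its positive entries are at least $\gamma>0$;
2. the union of the graphs of these matrices is strongly connected;
3. every agent uses every $v\in\mathcal V$ at least once.

An *instance* is a robust game with a nonempty set $\Sigma$ of sweeps. A *schedule* is any infinite concatenation of sweeps in $\Sigma$. □

A single sweep describes a periodic schedule. Taking all the sweeps built from given finite families describes arbitrary recurrent switching, as in [1].

**Definition 3 (Admissible rule).** Let $\hat{\boldsymbol x}^k=W^k\boldsymbol x^k$. A rule for choosing $\boldsymbol x^{k+1}$ is admissible if
$$\|\boldsymbol x_i^{k+1}-y\|\le\|\hat{\boldsymbol x}_i^k-y\|\qquad\forall i\in\mathcal I,\ \forall y\in\bar{\mathcal X}_i.\tag{1}$$
It may depend on the game, the whole schedule and the past proposals of all agents. □

The protocol in [1, Sec. IV-A] sets $\boldsymbol x_i^{k+1}=M_i^k(\hat{\boldsymbol x}_i^k)$ for a paracontraction with fixed-point set $\mathcal X_i(v_i^k)$, so it is admissible. We denote by $O_\beta$ the rule that $\beta$-over-projects onto $\mathcal X_i(v_i^k)$, and by $\bar O_\beta$ the rule that $\beta$-over-projects onto $\bar{\mathcal X}_i$. The two coincide if $|\mathcal V|=1$. The projection protocol of [2] is $P=O_0$.

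**Definition 4 (Halving time).** For a given instance, the halving time $\tau(M)$ of a rule $M$ is the least $k\ge1$ such that $d(\boldsymbol x^k)\le d(\boldsymbol x^0)/2$ for all $\boldsymbol x^0$ and all schedules. Its minimum over the admissible rules is $\tau^\star$. □

Thus, $\tau^\star$ allows operators tailored to the instance. In the proofs of Theorems 1 and 2 we take $\tau^\star<\infty$, as otherwise there is nothing to show.

## III. Bargaining on a Fixed Network

### A. Near-optimality of over-projection

Agents who know the bounds on the values of their own coalitions can run $\bar O_\beta$. Our first result says that they can hardly do better.

**Theorem 1 (Near-optimality).** Let all rounds use one symmetric matrix $W$, with least eigenvalue $\lambda$. For $\beta\in[0,1)$ and $\varepsilon>0$,
$$\tau(\bar O_\beta)\le\left(\tfrac32\ln2+\varepsilon\right)\rho\,\tau^\star+\kappa,\qquad \rho=1+\frac{1-\beta}{1+\beta}\cdot\frac{1-\lambda}{1+\lambda},$$
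where $\kappa$ depends only on $\beta,\gamma,\varepsilon$. In particular, for $\beta=1-10^{-4}\gamma$ and some $\kappa$ that depends only on $\gamma$,
$$\tau(\bar O_\beta)\le1.04\,\tau^\star+\kappa,\qquad \tau(\bar O_0)\le\frac{2.08}{1+\lambda}\,\tau^\star+\kappa.\qquad\square$$

### B. Convergence Analysis

The idea is that an admissible response never moves the proposals away from a point of $\bar{\mathcal X}$. Only averaging can do so, and we first bound its effect.

For $W$ as in Definition 2, let $D(\boldsymbol x)=\|\boldsymbol x\|^2-\|W\boldsymbol x\|^2$. Then $\sqrt D$ is a seminorm that vanishes on $\mathcal A$ and is at most $\|\cdot\|$. For symmetric $W$, we also define the seminorm
$$\|\boldsymbol y\|_\Gamma=\langle\boldsymbol y,\Gamma\boldsymbol y\rangle^{1/2},\qquad\Gamma=(I-W)(I+W)^{-1}.$$

**Lemma 1 (Averaging).** For all $\boldsymbol x,\boldsymbol y$:

(i) $\|\boldsymbol x-W\boldsymbol x\|^2\le D(\boldsymbol x)/\gamma$;

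(ii) $\|W\boldsymbol x-\boldsymbol y\|^2\le\|\boldsymbol x-\boldsymbol y\|^2+\mathrm{dist}(\boldsymbol y,\mathcal A)^2/\gamma$;

(iii) if $W$ is symmetric, then $\|W\boldsymbol x-\boldsymbol y\|^2\le\|\boldsymbol x-\boldsymbol y\|^2+\|\boldsymbol y\|_\Gamma^2$. Moreover, $\|\boldsymbol y\|_\Gamma\le\sqrt{D(\boldsymbol y)}/(2\gamma)$ and $\|\Gamma\|\le1/\gamma$. □

*Proof.* (i): Let $\boldsymbol a=\boldsymbol x-W\boldsymbol x$. The matrix $W-\gamma I$ is nonnegative with row and column sums $1-\gamma$, so $\|(1-\gamma)\boldsymbol x-\boldsymbol a\|\le(1-\gamma)\|\boldsymbol x\|$. Squaring gives
$$\|\boldsymbol a\|^2\le2(1-\gamma)\langle\boldsymbol x,\boldsymbol a\rangle=(1-\gamma)\big(D(\boldsymbol x)+\|\boldsymbol a\|^2\big).$$

(ii): We have
$$\|W\boldsymbol x-\boldsymbol y\|^2-\|\boldsymbol x-\boldsymbol y\|^2=-D(\boldsymbol x)+2\langle\boldsymbol a,\boldsymbol y\rangle.\tag{2}$$
Since $\boldsymbol a\perp\mathcal A$, this is at most $-\gamma\|\boldsymbol a\|^2+2\|\boldsymbol a\|\,\mathrm{dist}(\boldsymbol y,\mathcal A)$. Maximizing over $\|\boldsymbol a\|$ gives the claim.

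(iii): Every eigenvalue $\mu$ of $W$ lies in $[2\gamma-1,1]$. In an orthonormal eigenbasis, (2) is a sum of terms
$$-(1-\mu^2)s^2+2(1-\mu)st\le\frac{1-\mu}{1+\mu}\,t^2,$$
where $s,t$ are the coordinates of $\boldsymbol x,\boldsymbol y$. The last coefficient is at most both $(1-\mu^2)/(4\gamma^2)$ and $1/\gamma$. ∎

The next lemma is our lower bound for arbitrary operators.

**Lemma 2 (Lower bound).** Let $\boldsymbol y\in\bar{\mathcal X}$ and $c\ge0$. Suppose that every matrix of some sweep in $\Sigma$ satisfies $\|W^k\boldsymbol x-\boldsymbol y\|^2\le\|\boldsymbol x-\boldsymbol y\|^2+c$ for all $\boldsymbol x$. Then $d(\boldsymbol y)^2\le3c\,\tau^\star$. □

*Proof.* Repeat that sweep forever. Let $\boldsymbol p$ be the point of $\mathcal A\cap\mathcal C_0^N$ nearest to $\boldsymbol y$, and run an optimal rule from $\boldsymbol x^0=\frac13\boldsymbol p+\frac23\boldsymbol y$. By (1),
$$\|\boldsymbol x^k-\boldsymbol y\|^2\le\tfrac19d(\boldsymbol y)^2+kc.$$
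At $k=\tau^\star$ we have $d(\boldsymbol x^k)\le\frac12d(\boldsymbol x^0)\le\frac13d(\boldsymbol y)$. Hence $\|\boldsymbol x^k-\boldsymbol y\|\ge\frac23d(\boldsymbol y)$, and the claim follows. ∎

We also need the standard decrease property of relaxed projections.

**Lemma 3 (Decrease).** Let $Y$ be closed and convex, and let $\boldsymbol p\in Y\cap\mathcal A$. Set
$$\boldsymbol m=\mathrm{proj}_Y(W\boldsymbol x),\qquad\boldsymbol\delta=\boldsymbol m-W\boldsymbol x,\qquad\boldsymbol x^+=\boldsymbol m+\beta\boldsymbol\delta.\tag{3}$$
Then $\|\boldsymbol x^+-\boldsymbol p\|^2\le\|\boldsymbol x-\boldsymbol p\|^2-D(\boldsymbol x)-(1-\beta^2)\|\boldsymbol\delta\|^2$. □

*Proof.* Expand the square of $\boldsymbol x^+-\boldsymbol p=(W\boldsymbol x-\boldsymbol p)+(1+\beta)\boldsymbol\delta$. Then use $\|W\boldsymbol x-\boldsymbol p\|^2=\|\boldsymbol x-\boldsymbol p\|^2-D(\boldsymbol x)$ and the projection inequality $\langle\boldsymbol\delta,W\boldsymbol x-\boldsymbol p\rangle\le-\|\boldsymbol\delta\|^2$. ∎

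In the sequel, $\boldsymbol m^k$ and $\boldsymbol\delta^k$ are the vectors in (3) at round $k$. To prove Theorem 1, we turn a slow stretch of over-projection into a point to which Lemma 2 applies.

*Proof (Theorem 1).* Fix an integer $L\ge1$, run $\bar O_\beta$ from any $\boldsymbol x^0$, and set
$$G=\sum_{k=0}^{L}\Big(D(\boldsymbol x^k)+(1-\beta^2)\|\boldsymbol\delta^k\|^2\Big),\qquad\boldsymbol y=\frac1L\sum_{k<L}\boldsymbol m^k\in\bar{\mathcal X}.$$
By Lemma 3, $d(\boldsymbol x^{L+1})^2\le d(\boldsymbol x^0)^2-G$. By (3),
$$2\boldsymbol m^k=(I+W)\boldsymbol x^k+(1-\beta)\boldsymbol\delta^k+(\boldsymbol x^{k+1}-\boldsymbol x^k),$$
where the last term telescopes. We note that $\|(I+W)\boldsymbol x\|_\Gamma^2=D(\boldsymbol x)$ and $\|\Gamma\|=(1-\lambda)/(1+\lambda)$. Hence, by the Cauchy–Schwarz inequality and Lemma 1(iii),
$$\begin{aligned}2L\|\boldsymbol y\|_\Gamma&\le\sum_{k<L}\Big(\sqrt{D(\boldsymbol x^k)}+(1-\beta)\|\Gamma\|^{1/2}\|\boldsymbol\delta^k\|\Big)+\|\boldsymbol x^L\|_\Gamma+\|\boldsymbol x^0\|_\Gamma\\&\le\sqrt{\rho LG}+\sqrt G/\gamma.\end{aligned}$$
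With $b^2=1/\gamma+4/(1-\beta^2)$, Lemma 1(i) gives
$$\|\boldsymbol y-\boldsymbol x^0\|\le\sum_{k<L}\big(\|\boldsymbol x^k-W\boldsymbol x^k\|+2\|\boldsymbol\delta^k\|\big)\le b\sqrt{LG}.$$
Lemma 2 with $c=\|\boldsymbol y\|_\Gamma^2$, together with $\rho\ge1$, now yields $d(\boldsymbol x^0)\le a\sqrt G$, where
$$a=\sqrt{\frac{3\rho\tau^\star}{4L}}\Big(1+\frac1{\gamma\sqrt L}\Big)+b\sqrt L.$$
Thus, every $L+1$ rounds multiply $d^2$ by at most $1-a^{-2}$, so $\tau(\bar O_\beta)\le(L+1)(a^2\ln4+1)$. Using $(s+t)^2\le(1+1/L)s^2+(1+L)t^2$, we obtain
$$\tau(\bar O_\beta)\le\tfrac32\ln2\,\Big(1+\frac1L\Big)^2\Big(1+\frac1{\gamma\sqrt L}\Big)^2\rho\,\tau^\star+(L+1)^2Lb^2\ln4+L+1.$$
It remains to choose $L$ large in terms of $\gamma$ and $\varepsilon$.

For the special cases, take $\varepsilon=10^{-4}$ and note that $\frac32\ln2<1.03973$. We have $\rho\le1+(1-\beta)/\gamma$ in general, and $\rho=2/(1+\lambda)$ for $\beta=0$. ∎

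### C. Discussion

The constant $\kappa$ is large, so Theorem 1 is informative for slow instances. It depends neither on the game nor on $N$. If $W$ is positive semidefinite, e.g. if all self-weights are at least $1/2$, then projection with the upper values is already within the factor $2.08$. The proof uses only that the sets $\bar{\mathcal X}_i$ are closed and convex with a common point, so it applies to projected consensus [4] in general.

## IV. Bargaining with Time-Varying Values and Networks

### A. The largest possible gain

We now let the network vary and compare with the protocol $P$, which uses only the current values.

**Theorem 2 (Limit on the gain).** Let $\Lambda=1$ if $|\mathcal V|=1$, and $\Lambda=N$ otherwise.

(i) Every instance with symmetric matrices satisfies $\tau(P)\le40\,Q^3\gamma^{-3}\Lambda\,\tau^\star$.

(ii) Every instance satisfies $\tau(P)\le110\,Q^3\gamma^{-4}N^2\,\tau^\star$. □

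### B. Convergence Analysis

An agent never objects to a transfer in its own favor. Consequently, the bounding sets of one agent cannot meet at an arbitrarily small angle.

**Lemma 4 (Regularity of bounding sets).** For all $i\in\mathcal I$ and $u\in\mathbb R^N$,
$$\mathrm{dist}(u,\bar{\mathcal X}_i)^2\le\Lambda\sum_{v\in\mathcal V}\mathrm{dist}(u,\mathcal X_i(v))^2.\qquad\square$$

*Proof.* The case $|\mathcal V|=1$ is trivial. All the sets lie in the hyperplane $x(\mathcal I)=v(\mathcal I)$, so by Pythagoras' theorem we may assume that $u$ does too. Let $z^v=\mathrm{proj}_{\mathcal X_i(v)}(u)-u$, and define
$$z_j=\min_vz_j^v\quad(j\ne i),\qquad z_i=-\sum_{j\ne i}z_j.$$
For every $S\ni i$ and every $v$,
$$z(S)=-z(\mathcal I\setminus S)\ge-z^v(\mathcal I\setminus S)=z^v(S).$$
Hence $u+z\in\bar{\mathcal X}_i$. Finally, $\|z\|^2\le N\sum_{j\ne i}z_j^2\le N\sum_v\|z^v\|^2$. ∎

*Proof (Theorem 2).* Run $P$ through any sweep from any $\boldsymbol x^0$. Let $D_k$ be the form $D$ of $W^k$, and set
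$$G=\sum_{k<Q}\big(D_k(\boldsymbol x^k)+\|\boldsymbol\delta^k\|^2\big),\qquad\ell^2=\frac{2QG}\gamma,\qquad s^2=\Lambda Q\ell^2.$$
By Lemma 3, $d(\boldsymbol x^Q)^2\le d(\boldsymbol x^0)^2-G$. By Lemma 1(i) and the Cauchy–Schwarz inequality, $\|\boldsymbol x^k-\boldsymbol x^0\|\le\ell$ for all $k\le Q$.

Let $\boldsymbol y=\mathrm{proj}_{\bar{\mathcal X}}(\boldsymbol x^0)$. During the sweep, the proposal of each agent visits each of its bounding sets. Therefore, Lemma 4 gives
$$\|\boldsymbol y-\boldsymbol x^0\|^2\le\Lambda\sum_{k<Q}\|\boldsymbol x^{k+1}-\boldsymbol x^0\|^2\le s^2.$$

(i): For each round, $\sqrt{D_k(\boldsymbol y)}\le\sqrt{D_k(\boldsymbol x^k)}+\ell+s\le3s$. By Lemma 1(iii), Lemma 2 applies with $c=9s^2/(4\gamma^2)$. Thus,
$$d(\boldsymbol x^0)^2\le\big(s+\sqrt{3c\tau^\star}\big)^2\le13\gamma^{-2}\tau^\star s^2=AG,\qquad A=26\,Q^2\gamma^{-3}\Lambda\tau^\star.$$
Every sweep multiplies $d^2$ by at most $1-1/A$. Hence $\tau(P)\le Q(A\ln4+1)$, which implies (i).

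(ii): The estimates before (i) remain valid with $\Lambda=N$, which we now use. Double stochasticity gives
$$D_k(\boldsymbol x)=\sum_i\sum_{j<l}w^k_{ij}w^k_{il}\|\boldsymbol x_j-\boldsymbol x_l\|^2.$$
As $w^k_{ii}\ge\gamma$, every link $\{i,j\}$ of round $k$ contributes at least $\gamma^2\|\boldsymbol x_i-\boldsymbol x_j\|^2$. Join each agent to agent 1 by a path in the union graph. Since $D_k(\boldsymbol x^0)\le(\sqrt G+\ell)^2\le4\ell^2$, we get
$$\mathrm{dist}(\boldsymbol x^0,\mathcal A)^2\le N^2\gamma^{-2}\sum_{k<Q}D_k(\boldsymbol x^0)\le4N\gamma^{-2}s^2.$$
Hence $\mathrm{dist}(\boldsymbol y,\mathcal A)\le3\sqrt N s/\gamma$. By Lemma 1(ii), Lemma 2 applies with $c=9N\gamma^{-3}s^2$. We conclude as in (i), now with $A=78\,Q^2\gamma^{-4}N^2\tau^\star$. ∎

### C. Discussion

The factors in Theorem 2 do not involve the conditioning of the robust core, in contrast with the unbounded gain for two subspaces [8]. Lemma 4 accounts for this difference, and it is the only step that uses the coalitional structure. We stress that the theorem compares worst-case guarantees on a given instance, not trajectories from a given initial proposal.

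## V. A Game That Attains the Bound

### A. Bilateral trade on a line

Let us formalize the motivational example. For $N\ge3$, let $B_t=\{t,t+1\}\cap\mathcal I$, $t=0,\dots,N$. For $r\in\{0,1\}$, the blocks $B_t$ with $t\equiv r\pmod 2$ form a partition $\mathcal P_r$ of $\mathcal I$. We define $\mathcal V=\{v_0,v_1\}$ by
$$v_r(S)=\sum_{B\in\mathcal P_r,\ B\subseteq S}|B|.$$
Both functions are convex, i.e., supermodular, with values in $\{0,\dots,N\}$. At round $k$, every agent uses $v_{k\bmod2}$, so $Q=2$.

Two interlaced matchings also underlie the slow example for alternating projections in [12]. The main task here is the fast side of the comparison, since the agents reflect on different sets and the dynamics are nonlinear.

**Theorem 3 (Linear gain).** Let all rounds use one matrix $W$ as in Definition 2, not necessarily symmetric. Set $n=\lceil19200\,N\gamma^{-3}\rceil$ and $\beta=1-1/(2N)$. Then $\mathcal C_0=\{\mathbf 1\}$, and:

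(i) $\tau(P)\ge N^2/40$, even if the initial proposals are restricted to $\max_i\|\boldsymbol x_i^0-\mathbf 1\|\le1$;

(ii) from all such initial proposals, $O_\beta$ halves $d$ within $n$ rounds;

(iii) there are paracontractions $M_{i,r}$ with fixed-point sets $\mathcal X_i(v_r)$ that halve $d$ within $n$ rounds from every initial proposal. In particular, $\tau^\star\le n$. □

### B. Convergence Analysis

We shift the origin by writing $y=x-\mathbf 1$. Let $\sigma_r(S)$ count the pairs in $\mathcal P_r$ with exactly one member in $S$. The bounding sets become
$$X_{i,r}=\{y\in H\mid y(S)\ge-\sigma_r(S)\ \ \forall S\ni i\},\qquad H=\{y\mid y(\mathcal I)=0\}.$$
We compare them with the cones and subspaces
$$K_{i,r}=\{y\in H\mid y(B)\le0\ \ \forall B\in\mathcal P_r,\ i\notin B\},\qquad\mathcal L_r=\{y\mid y(B)=0\ \ \forall B\in\mathcal P_r\}.$$
We claim that
$$K_{i,r}\cap\{\|y\|\le1\}\subseteq X_{i,r}\subseteq K_{i,r}.\tag{4}$$
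The second inclusion follows by taking $S=\mathcal I\setminus B$. For the first, given $S\ni i$, let $S'$ be the union of the blocks that meet $S$. Then $y(S')\ge0$ and $|S'\setminus S|=\sigma_r(S)$, so $y(S)\ge-\sigma_r(S)$.

Every block omits some agent, so $\bigcap_iK_{i,r}=\mathcal L_r$. The equations $y(B_0)=y(B_1)=\dots=0$ force $y=0$. Hence $\mathcal C_0=\{\mathbf 1\}$, and $d(\boldsymbol x)=\|\boldsymbol y\|$.

Next, we split the squared norm into one quadratic form per scenario. Let $V_r=H\cap\mathcal L_r^\perp$, the vectors in $H$ that are constant on each block of $\mathcal P_r$.

**Lemma 5 (Splitting).** There are quadratic forms $q_0,q_1$ on $H^N$ such that:

(i) $q_0(\boldsymbol y)+q_1(\boldsymbol y)=\|\boldsymbol y\|^2$ and $|q_r(\boldsymbol y)|\le N\|\boldsymbol y\|^2$;

(ii) $q_r(\boldsymbol y)=\|\boldsymbol y\|^2$ for $\boldsymbol y\in V_r^N$;

(iii) $q_r(\boldsymbol y)\le q_r(W\boldsymbol y)+N D(\boldsymbol y)$;

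(iv) $|q_r(\boldsymbol m)|\le\sqrt{72N}\,\gamma^{-1}\|\boldsymbol m\|\,\|\boldsymbol m-W\boldsymbol m\|$ for $\boldsymbol m\in\prod_iK_{i,r}$. □

*Proof.* For $y\in H$, let $\varphi_0=0$ and $\varphi_t=y_t-\varphi_{t-1}$, so that $y=\sum_t\varphi_t\mathbf 1_{B_t}$. Define
$$\Pi_ry=\mathrm{proj}_H\Big(\sum_{t\equiv r}\varphi_t\mathbf 1_{B_t}\Big)\in V_r,\qquad q_r(\boldsymbol y)=\sum_i\langle\Pi_r\boldsymbol y_i,\boldsymbol y_i\rangle.$$

(i): We have $\Pi_0+\Pi_1=\mathrm{Id}$ on $H$. For $t'<t$ of equal parity, $\varphi_t-\varphi_{t'}$ is an alternating sum of $y_{t'+1},\dots,y_t$. Hence any two entries of $\Pi_ry$ differ by at most $\sqrt N\|y\|$. The entries sum to zero, so $\|\Pi_ry\|\le N\|y\|$.

(ii): A vector in $V_0\cap V_1$ is constant and sums to zero, so it is zero. For $y\in V_r$, the vector $y-\Pi_ry=\Pi_{1-r}y$ lies in this intersection. Thus, $\Pi_ry=y$.

(iii): With $F=(I-W^\top W)^{1/2}$, we have $q_r(\boldsymbol y)-q_r(W\boldsymbol y)=q_r(F\boldsymbol y)\le N\|F\boldsymbol y\|^2=ND(\boldsymbol y)$.

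(iv): Let $B(i)\in\mathcal P_r$ be the block containing $i$. Since $\boldsymbol m_i\in K_{i,r}$,
$$h_i:=\boldsymbol m_i(B(i))=\sum_{B\in\mathcal P_r,\ i\notin B}|\boldsymbol m_i(B)|.$$
If $\alpha_B$ is the value of $\Pi_r\boldsymbol m_i$ on $B$, then
$$|\langle\Pi_r\boldsymbol m_i,\boldsymbol m_i\rangle|=\Big|\sum_{B\ne B(i)}(\alpha_B-\alpha_{B(i)})\,\boldsymbol m_i(B)\Big|\le\sqrt N\|\boldsymbol m_i\|h_i.$$
Therefore, $|q_r(\boldsymbol m)|\le\sqrt N\|\boldsymbol m\|\|h\|$.

To bound $h$, fix $B\in\mathcal P_r$ and let $f_j=\boldsymbol m_j(B)$ for $j\in\mathcal I$. The positive part $g$ of $f$ equals $h$ on $B$ and vanishes elsewhere. As $g-f\ge0$ and $\langle g,g-f\rangle=0$,
$$\langle g,(I-W)f\rangle\ge\langle g,(I-W)g\rangle=\tfrac12\sum_{i,j}w_{ij}(g_i-g_j)^2\ge\tfrac\gamma6\|g\|^2.\tag{5}$$
The last step follows from connectivity. Some $i\in B$ has a link to an agent outside $B$. The other member $j$, if there is one, has a link to $i$ or to an agent outside $B$. These links suffice, because $g_i^2+g_j^2\le3\big(g_i^2+(g_j-g_i)^2\big)$.

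By (5), $\|g\|^2\le36\gamma^{-2}\|(I-W)f\|^2$. We sum over the blocks and use $\sum_Bz(B)^2\le2\|z\|^2$ for $z\in\mathbb R^N$. This gives $\|h\|^2\le72\gamma^{-2}\|\boldsymbol m-W\boldsymbol m\|^2$. ∎

We now analyze over-projection onto the cones. The argument is a discrete analogue of the multiplier method for damped waves [13].

**Lemma 6 (Decay on the cones).** Let $R_{i,r}$ be the $\beta$-over-projection onto $K_{i,r}$, with $\beta=1-1/(2N)$. The iteration $\boldsymbol y_i^{k+1}=R_{i,k\bmod2}((W\boldsymbol y^k)_i)$ satisfies
$$\|\boldsymbol y^T\|^2\le\frac{1200\,N}{\gamma^3T}\|\boldsymbol y^0\|^2\qquad\forall T\ge1.\qquad\square$$

*Proof.* Since $K_{i,r}\subseteq H$, the components in $H^N$ and in its orthogonal complement evolve independently. The squared norm of the latter is multiplied by at most $\beta^{2T}\le e^{-T/N}\le N/T$. We may thus assume that $\boldsymbol y^0\in H^N$.

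Let $E=\|\boldsymbol y^0\|^2$. By Lemma 3 with $\boldsymbol p=0$, the norms $\|\boldsymbol y^k\|$ are nonincreasing and
$$\sum_{k\ge0}\Big(D(\boldsymbol y^k)+\frac{\|\boldsymbol\delta^k\|^2}{2N}\Big)\le E.\tag{6}$$
Moreover, $\boldsymbol m^k=(\beta W\boldsymbol y^k+\boldsymbol y^{k+1})/(1+\beta)$. Convexity, $\|W\|\le1$, Lemma 1(i) and (6) therefore give
$$\sum_{k\ge0}\|\boldsymbol m^k-W\boldsymbol m^k\|^2\le E/\gamma.\tag{7}$$

Fix $k$ and let $r=k\bmod2$. Since $K_{i,r}+\mathcal L_r=K_{i,r}$, we have $\boldsymbol\delta^k\in V_r^N$. We expand $W\boldsymbol y^k=\boldsymbol m^k-\boldsymbol\delta^k$ and $\boldsymbol y^{k+1}=\boldsymbol m^k+\beta\boldsymbol\delta^k$. The cross terms cancel, and Lemma 5(ii) yields
$$\beta q_r(W\boldsymbol y^k)+q_r(\boldsymbol y^{k+1})=(1+\beta)\big(q_r(\boldsymbol m^k)+\beta\|\boldsymbol\delta^k\|^2\big).$$
By Lemma 5(i) and (iii),
$$q_r(\boldsymbol y^k)\le\beta q_r(W\boldsymbol y^k)+\tfrac12\|\boldsymbol y^k\|^2+ND(\boldsymbol y^k).$$
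By Lemma 5(iv) and $\|\boldsymbol m^k\|\le\|\boldsymbol y^k\|$,
$$2|q_r(\boldsymbol m^k)|\le\tfrac14\|\boldsymbol y^k\|^2+288N\gamma^{-2}\|\boldsymbol m^k-W\boldsymbol m^k\|^2.$$
Combining the last three displays, we obtain
$$q_r(\boldsymbol y^k)+q_r(\boldsymbol y^{k+1})\le\tfrac34\|\boldsymbol y^k\|^2+ND(\boldsymbol y^k)+2\|\boldsymbol\delta^k\|^2+288N\gamma^{-2}\|\boldsymbol m^k-W\boldsymbol m^k\|^2.$$

We sum over $k<T$ and write $U=\sum_{k<T}\|\boldsymbol y^k\|^2$. The scenarios alternate, so each intermediate iterate appears on the left once in $q_0$ and once in $q_1$. By Lemma 5(i), the left side is at least $U-2NE$. By (6) and (7), the right side is at most $\frac34U+4NE+288N\gamma^{-3}E$. Hence
$$T\|\boldsymbol y^T\|^2\le U\le1200N\gamma^{-3}E.\qquad∎$$

*Proof (Theorem 3).* (i): Let $u$ be the unit vector with entries proportional to $(-1)^j\sin\frac{\pi j}{N+1}$. Up to signs, it is the first eigenvector of the Dirichlet Laplacian of a path, so
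$$\sum_{t=0}^Nu(B_t)^2=4\sin^2\frac{\pi}{2N+2}\le\frac{\pi^2}{N^2}.$$
The point $p=\mathrm{proj}_{\mathcal L_r}(u)$ satisfies $\|p-u\|^2=\sum_{B\in\mathcal P_r}u(B)^2/|B|\le\pi^2/N^2$. By (4), it belongs to every $X_{i,r}$. If $m=z+\delta$ is the projection of any $z$ onto $X_{i,r}$, then
$$\|m-u\|^2-\|z-u\|^2=2\langle\delta,m-u\rangle-\|\delta\|^2\le2\langle\delta,p-u\rangle-\|\delta\|^2\le\pi^2/N^2.$$
Start every agent at $u$, so that $\|\boldsymbol y^0\|^2=N$. Averaging does not increase the distance to the consensus vector $\boldsymbol y^0$. Hence $\|\boldsymbol y^k-\boldsymbol y^0\|^2\le k\pi^2/N$. Halving requires $\|\boldsymbol y^k-\boldsymbol y^0\|^2\ge N/4$, and thus $k\ge N^2/(4\pi^2)\ge N^2/40$.

(ii): Both averaging and $R_{i,r}$ preserve the bound $\max_i\|\boldsymbol y_i\|\le1$. Projection onto $K_{i,r}$ maps the unit ball into itself, so by (4) it agrees there with projection onto $X_{i,r}$. Hence $O_\beta$ follows the iteration in Lemma 6, and $\|\boldsymbol y^n\|\le\|\boldsymbol y^0\|/4$.

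(iii): In the shifted coordinates, let
$$M_{i,r}=(1-\xi)R_{i,r}+\xi\,\mathrm{proj}_{X_{i,r}},\qquad\xi=\frac1{8n}.$$
Both operators on the right are nonexpansive and fix $X_{i,r}$, by (4). The second moves any point outside $X_{i,r}$ strictly closer to every point of that set. Therefore, as in [3, Lemma 3], $M_{i,r}$ is a paracontraction with fixed-point set $X_{i,r}$.

We have $\|M_{i,r}(y)\|\le\|y\|$ and $\|M_{i,r}(y)-R_{i,r}(y)\|\le2\xi\|y\|$. Since $R_{i,r}$ and $W$ are nonexpansive, after $n$ rounds the trajectory differs from that of Lemma 6 by at most $2\xi n\|\boldsymbol y^0\|=\|\boldsymbol y^0\|/4$. Its norm is therefore at most $\|\boldsymbol y^0\|/2$. ∎

### C. Discussion

The ring with weights $1/3$ is available for every $N\ge3$. Theorems 2(i) and 3 thus determine the order of the largest gain.

**Corollary 1 (Sharp gain).** For $Q=2$ and fixed $\gamma\le1/3$, the supremum of $\tau(P)/\tau^\star$ over the $N$-agent instances with symmetric matrices is $\Theta(N)$. This order is attained by paracontractions of the form allowed in [1]. □

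*Remark 1.* Theorems 1, 2(i) and 3 use $\gamma$ only through Lemma 1 and (5). For the complete graph with weights $1/N$, we have $\|\boldsymbol x-W\boldsymbol x\|^2=D(\boldsymbol x)=\|\boldsymbol x\|_\Gamma^2$, and $\langle g,(I-W)g\rangle\ge(1-2/N)\|g\|^2$ in (5). On that network, these results therefore hold with $\gamma=1/2$. □

## VI. Conclusion

For symmetric weights and fixed $Q$ and $\gamma$, the choice of operators in distributed bargaining improves the worst-case halving time by at most a constant factor when the values are certain. Under uncertainty, the factor is at most of order $N$, and two convex scenarios attain this order. On a fixed symmetric network, over-projection with the upper values leaves at most $4\%$ to gain, up to an additive constant.

For nonsymmetric weights, our results place the largest gain between order $N$ and order $N^2$, and we leave this gap open. We have not optimized the dependence on $Q$ and $\gamma$. Iterations outside Definition 3, such as the payoff allocation algorithm of [1] and the methods of [9], [10], are not covered.
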